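# Global oracle inequalities and sharp worst-case prediction rates for lasso penalized multiplicative regression with bounded designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the lasso penalized least product relative error (LPRE) estimator with $n$ observations, $p$ covariates and $s$ nonzero coefficients. Wan and Chen, *AIMS Math.*, **11** (2026) obtained oracle inequalities for it when the tuning parameter dominates the gradient of the loss and also lies below a design-dependent bound. Under a compatibility condition, we remove the second requirement and weaken the first: any set of observations may be left out of the gradient, at a cost in prediction error that is linear in their absolute scores.

Let $L=\log(ep/s)$ and $sL\le n\le p$. Consider a fixed design with bounded entries and compatibility factor bounded away from zero, and independent errors whose scores $\epsilon_i-\epsilon_i^{-1}$ are centered and have bounded moments of order $\nu\in[1,2]$. We show that a suitably tuned estimator has squared prediction error, in probability, of order at most
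$$\min\left\{s\,(L/n)^{2-2/\nu},\ (sL/n)^{\nu-1}\right\}.$$
When $sL/n$ is small, we construct a design and errors in this class for which, with probability at least $1/3$, no tuning parameter gives a smaller order. The displayed rate is therefore the exact worst-case rate of the estimator. For such designs and a fixed error law, a centered integrable score suffices for prediction consistency when $sL=o(n)$.

**Keywords:** heavy tails; lasso; least product relative error; lower bound; multiplicative regression model; oracle inequalities

**Mathematics Subject Classification:** 62J07, 62F12

## 1. Introduction

Lifetimes, prices and other positive responses are often described by the multiplicative regression model
$$\tilde Y=\exp(X^\top\beta)\,\epsilon,\qquad \epsilon>0. \tag{1.1}$$
For this model, [6] proposed estimation through relative errors, and [7] introduced the smooth and convex least product relative error (LPRE) criterion. Its score at the true parameter is $\epsilon-\epsilon^{-1}$, which has heavy tails under familiar lifetime laws. For example, gamma and Weibull errors with shape between 1 and 2 give a score with finite mean and infinite variance.

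Sparse versions of the LPRE estimator were studied in [12] with the adaptive lasso, in [8] with nonconvex penalties, and in [17] with $\ell_0$ regularization. The work closest to ours is that of Wan and Chen [22], whose Theorem 3.1 bounds the estimation error and the symmetric Bregman (SB) divergence of the lasso penalized estimator. It follows the local argument of [13, 14], which is related to the self-concordant analysis of [1].

That theorem constrains the tuning parameter $\lambda$ from both sides. First, $\lambda$ must dominate the sup-norm of the gradient at the true parameter. Second, $s\lambda\max_i\|X_i\|_2$ must be small. For covariates equal to $\pm1$ and $\lambda$ of order at least $n^{-1/2}$, the second condition forces $s^2p=O(n)$. This restriction is the easier one to remove, because the LPRE loss is at least as curved as the squared loss, so the theory of [18] applies. The first condition is more serious. When the score has infinite variance, it can force $s\lambda^2\to\infty$ even for $s$ far below $n$.

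The general literature does not resolve this difficulty. The bounds for convex losses in [14, 18] require domination of the gradient, and the quasi-likelihood results of [21] assume fourth moments. The analysis of [4] permits a smaller $\lambda$, but concerns least squares with sub-Gaussian noise. Under a moment of order $\nu\le2$, [19] obtained the squared error $s(\log p/n)^{2-2/\nu}$ by changing to a Huber loss, with a sample size of order $s^2\log p$ for fixed designs. To our knowledge, the rate of the penalized LPRE estimator itself has not been determined.

This paper makes four contributions. Write $L=\log(ep/s)$.

First, under a compatibility condition, we prove deterministic oracle inequalities with no upper restriction on $\lambda$. Theorem 3.1 contains the result of [22], after correction of some misprints. Theorem 3.2 allows any set of observations to be omitted from the gradient. The price for an omitted observation in the prediction bound is its absolute score, whereas the same argument for least squares would charge its square.

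Second, suppose that the design is fixed and bounded, its compatibility factor is bounded away from zero, and $sL\le n\le p$. For independent centered scores with bounded moments of order $\nu\in[1,2]$, Theorem 4.2 gives the squared prediction rate
$$\rho=\min\left\{s\,(L/n)^{2-2/\nu},\ (sL/n)^{\nu-1}\right\}. \tag{1.2}$$
For $\nu<2$, the two terms cross at $s=(n/L)^{1-1/\nu}$. Beyond this point, the estimator can be tuned to do better than the first term suggests.

Third, for small $sL/n$, Theorem 5.1 shows that (1.2) cannot be improved over this class, however $\lambda$ is chosen. In particular, among these moment classes, the estimator has worst-case rate $sL/n$ along all sequences with $sL=o(n)$ exactly when $\nu=2$.

Fourth, under the same design conditions, we prove consistency for every fixed law with a centered integrable score when $sL=o(n)$. We also give a rule for $\lambda$ that attains (1.2) without knowledge of $\nu$, provided that the ratio of $s$ to the squared compatibility factor is known up to a constant.

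Section 2 fixes the notation. Section 3 contains the deterministic inequalities, Section 4 the rates, and Section 5 the lower bound. Section 6 concludes.

## 2. Models and estimation methods

### 2.1. Model and LPRE loss

We observe $\tilde Y_i=\exp(X_i^\top\beta^o)\epsilon_i$ for $i=1,\dots,n$. From now on, $X$ denotes the $n\times p$ matrix with rows $X_i^\top$. Let $S$ be the support of $\beta^o$ and $s=|S|\ge1$. For $y\in\mathbb R^n$, write $\|y\|_n^2=n^{-1}\sum_i y_i^2$. Put
$$u_i=\log\epsilon_i,\qquad \psi_i=\epsilon_i-\epsilon_i^{-1}=2\sinh u_i,\qquad w_i=\epsilon_i+\epsilon_i^{-1}=2\cosh u_i .$$
We call $\psi_i$ the score, and note that $w_i\le2+|\psi_i|$ and $|\psi_i|\le e^{|u_i|}\le1+|\psi_i|$.

Up to an additive constant, the LPRE loss is
$$\mathcal L(\beta)=\frac1n\sum_{i=1}^n\left\{\tilde Y_ie^{-X_i^\top\beta}+\tilde Y_i^{-1}e^{X_i^\top\beta}\right\}=\frac2n\sum_{i=1}^n\cosh\{u_i-X_i^\top(\beta-\beta^o)\}.$$
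Its gradient at $\beta^o$ is $-X^\top\psi/n$, and its Hessian there is $H=n^{-1}\sum_iw_iX_iX_i^\top$. Let $z^*=\|X^\top\psi/n\|_\infty$.

### 2.2. Regularized estimation and the Karush-Kuhn-Tucker conditions

Let $\hat\beta=\hat\beta_\lambda$ be any minimizer of $\mathcal L(\beta)+\lambda\|\beta\|_1$. The fitted vector $X\hat\beta$ is unique by strict convexity of $\cosh$. Define
$$\Delta=\hat\beta-\beta^o,\qquad t_i=X_i^\top\Delta,\qquad \hat\psi_i=2\sinh(u_i-t_i).$$
The Karush-Kuhn-Tucker (KKT) conditions are
$$\|X^\top\hat\psi\|_\infty\le n\lambda,\qquad (X^\top\hat\psi)_j=n\lambda\,\mathrm{sgn}(\hat\beta_j)\quad\text{if }\hat\beta_j\ne0. \tag{2.1}$$
We measure prediction accuracy by $\|X\Delta\|_n^2$ and by the SB divergence
$$D^s=\Delta^\top\{\nabla\mathcal L(\hat\beta)-\nabla\mathcal L(\beta^o)\}=\frac1n\sum_{i=1}^nt_i(\psi_i-\hat\psi_i).$$

## 3. Oracle inequalities

All statements in this section hold for every realization of the design and the errors, and for $\lambda>0$. Fix $\xi>1$, and let $\kappa=(\xi-1)/(\xi+1)$ and $\mathfrak C=\{b\ne0:\|b_{S^c}\|_1\le\xi\|b_S\|_1\}$. The compatibility factor [20] and the weak cone invertibility factor [23] of the Hessian are
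$$CF=\inf_{b\in\mathfrak C}\frac{(s\,b^\top Hb)^{1/2}}{\|b_S\|_1},\qquad CIF_q=\inf_{b\in\mathfrak C}\frac{s^{1/q}\,b^\top Hb}{\|b_S\|_1\|b\|_q},\quad q\ge1.$$
The compatibility factor of the design alone is
$$\phi=\inf_{b\in\mathfrak C}\frac{\sqrt s\,\|Xb\|_n}{\|b_S\|_1}.$$

We begin with the contribution of one observation. For real $u,t$, put $\psi=2\sinh u$ and
$$d(u,t)=t\{\psi-2\sinh(u-t)\},\qquad d_0(u,t)=d(u,t)-t\psi=2t\sinh(t-u).$$
Thus $D^s=n^{-1}\sum_id(u_i,t_i)$, and $d_0$ is what remains of a summand when its score is discarded.

**Lemma 3.1.** *For all real $u$ and $t$,*
$$d(u,t)\ge2t^2,\qquad d(u,t)\ge\frac{2t^2\cosh u}{1+\min\{|t|,2|u|\}}, \tag{3.1}$$
$$d_0(u,t)\ge t^2-|\psi|,\qquad d_0(u,t)\ge\tfrac12d(u,t)-u\psi. \tag{3.2}$$

*Proof.* The quantity $d(u,t)$ is $2t^2$ times the mean of $\cosh$ over the interval between $u$ and $u-t$. This gives the first bound in (3.1). Since $\cosh(u-y)\ge e^{-|y|}\cosh u$, the mean over an interval of length $l$ with endpoint $u$ is at least
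$$\frac{1-e^{-l}}{l}\cosh u\ge\frac{\cosh u}{1+l}.$$
At distance more than $2|u|$ from $u$, the function $\cosh$ exceeds $\cosh u$. These two facts give the second bound.

For (3.2), we may assume $u\ge0$ by changing both signs. From $\psi\ge2u+u^3/3\ge2\sqrt{2/3}\,u^2$, we get $u^2\le0.62\,\psi$. If $t\notin(0,u)$, then
$$d_0\ge2t(t-u)\ge t^2-u^2\ge t^2-\psi .$$
If $0<t<u$, then $\sinh(u-t)\le e^{-t}\sinh u$, and hence
$$t^2-d_0\le u^2+te^{-t}\psi\le(0.62+e^{-1})\psi\le\psi .$$

Finally, $d_0-d/2=t\{\sinh(t-u)-\sinh u\}$. This is nonnegative for $t\le0$ and for $t\ge2u$. On each of $(0,u]$ and $(u,2u)$, it is at least $-2u\sinh u=-u\psi$. □

For $O\subseteq\{1,\dots,n\}$, let $\psi^O$ be the vector $\psi$ with its entries in $O$ replaced by zero. We replace domination of the gradient by the condition
$$n^{-1}(\psi^O)^\top Xb\le z\|b\|_1+\theta\|Xb\|_n\quad\text{for all }b\in\mathbb R^p, \tag{3.3}$$
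where $0\le z\le\kappa\lambda$ and $\theta\ge0$. The event $\{z^*\le\kappa\lambda\}$ of [22] is the case $O=\emptyset$, $z=\kappa\lambda$, $\theta=0$.

**Lemma 3.2.** *Let $Q=n^{-1}\{\sum_{i\notin O}d(u_i,t_i)+\sum_{i\in O}d_0(u_i,t_i)\}$. Under (3.3),*
$$Q+(\kappa\lambda-z)\|\Delta\|_1\le\frac{2\lambda}{\xi+1}\left(\xi\|\Delta_S\|_1-\|\Delta_{S^c}\|_1\right)+\theta\|X\Delta\|_n .$$

*Proof.* We have $Q=n^{-1}(\psi^O-\hat\psi)^\top X\Delta$. By (2.1),
$$n^{-1}\hat\psi^\top X\Delta\ge\lambda(\|\hat\beta\|_1-\|\beta^o\|_1)\ge\lambda(\|\Delta_{S^c}\|_1-\|\Delta_S\|_1).$$
Apply (3.3) with $b=\Delta$, and use $1+\kappa=2\xi/(\xi+1)$ and $1-\kappa=2/(\xi+1)$. □

The first theorem keeps the event and the Hessian factors of [22].

**Theorem 3.1.** *Suppose that $z^*\le\kappa\lambda$ and $CF>0$. With $K_\infty=\max_{i,j}|X_{ij}|$ and $1/0=\infty$, put*
$$\tau_\infty=\frac{K_\infty s\lambda(\xi+1)}{2CF^2},\qquad \Gamma=\min\left\{\frac1{(1-\tau_\infty)_+},\ 1+2\max_i|u_i|\right\}.$$
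*Then*
$$D^s\le\frac{4\Gamma\xi^2s\lambda^2}{(\xi+1)^2CF^2},\qquad \|\Delta\|_1\le\frac{\Gamma(\xi+1)s\lambda}{2CF^2},\qquad \|\Delta\|_q\le\frac{2\Gamma\xi s^{1/q}\lambda}{(\xi+1)CIF_q}. \tag{3.4}$$

*Proof.* Assume $\Delta\ne0$, and write $y=\|\Delta_S\|_1$. Lemma 3.2 with $O=\emptyset$ shows that $\Delta\in\mathfrak C$ and
$$D^s\le\frac{2\lambda}{\xi+1}\{(\xi+1)y-\|\Delta\|_1\}\le\min\left\{\frac{2\xi\lambda y}{\xi+1},\ \frac{\lambda(\xi+1)y^2}{2\|\Delta\|_1}\right\}. \tag{3.5}$$
By (3.1), $\Delta^\top H\Delta\le\Gamma_0D^s$, where $\Gamma_0=1+\min\{K_\infty\|\Delta\|_1,\,2\max_i|u_i|\}$. Consequently,
$$CF^2y^2\le s\Gamma_0D^s,\qquad CIF_q\,y\|\Delta\|_q\le s^{1/q}\Gamma_0D^s .$$
Together with (3.5), these give (3.4) with $\Gamma_0$ in place of $\Gamma$. The resulting $\ell_1$ bound yields $\Gamma_0\le1+\tau_\infty\Gamma_0$, so $\Gamma_0\le\Gamma$. □

**Remark 1.** Theorem 3.1 of [22] assumes $\tau\le e^{-1}$, where $\tau$ is $\tau_\infty$ with $\max_i\|X_i\|_2$ in place of $K_\infty$. Its bounds carry the factor $e^{\tilde t}$, where $\tilde t$ is the smaller root of $\tilde te^{-\tilde t}=\tau$. Since $\tau_\infty\le\tilde te^{-\tilde t}\le1-e^{-\tilde t}$, we have $\Gamma\le e^{\tilde t}$ whenever that theorem applies.

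We read the displays of [22] in the form that agrees with [13]. Its (3.2) should contain $\sqrt s$, its (3.6) should contain the first power of $CIF_q$, and the factor 2 in the denominator of its (3.4) should be absent. Indeed, for $n=p=1$, $X_1=\beta^o=1$ and $\psi_1=-\kappa\lambda$, our first bound is an asymptotic equality as $\lambda\to0$.

The second theorem dispenses with the event.

**Theorem 3.2.** *Suppose that $\phi>0$ and that (3.3) holds for some $O$, which may depend on the data. Put*
$$A=\frac{2\sqrt s\,\lambda}{\phi}+\theta,\qquad R=\frac1n\sum_{i\in O}|\psi_i|,\qquad R'=\frac1n\sum_{i\in O}u_i\psi_i .$$
*Then*
$$\|X\Delta\|_n^2+2(\kappa\lambda-z)\|\Delta\|_1\le A^2+2R,\qquad D^s\le2A^2+4R'. \tag{3.6}$$

*Proof.* If $\Delta\in\mathfrak C$, the bracket in Lemma 3.2 is at most $\xi\sqrt s\|X\Delta\|_n/\phi$. Otherwise it is nonpositive. In both cases,
$$Q+(\kappa\lambda-z)\|\Delta\|_1\le A\|X\Delta\|_n\le\tfrac12A^2+\tfrac12\|X\Delta\|_n^2 .$$
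Lemma 3.1 gives $Q\ge\|X\Delta\|_n^2-R$, which proves the first inequality. It also gives $Q\ge D^s/2-R'$ and $\|X\Delta\|_n^2\le D^s/2$, which prove the second. □

**Remark 2.** Suppose that $K_\infty\le1$, and let $RE=\inf_{b\in\mathfrak C}\|Xb\|_n/\|b\|_2\le1$ be the restricted eigenvalue [5]. Given $b\ne0$, averaging over signs produces a vector $v$ supported on $S$, with entries $\pm\|b\|_1/s$, such that $\|Xv\|_n\le\|v\|_2$. In particular, $\phi\le1$. One of $b\pm v$ has $\ell_1$ norm at least $\|b\|_1$ on $S$, and so belongs to $\mathfrak C$. If $RE>0$, the triangle inequality now gives
$$\|b\|_2\le RE^{-1}\left(\|Xb\|_n+2\|b\|_1/\sqrt s\right).$$
Thus (3.6), with $z<\kappa\lambda$, also bounds $\|\Delta\|_2$, and by interpolation $\|\Delta\|_q$ for $1\le q\le2$.

## 4. Rates of convergence

Let $L=\log(ep/s)$ and $r=sL/n$. We use two conditions.

**(C1)** The design is deterministic, $\max_{i,j}|X_{ij}|\le1$, and $\phi>0$.

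**(C2)** The errors are independent, $\mathbb E|\psi_i|<\infty$, and $\mathbb E\psi_i=0$.

Other bounds on the entries are handled by rescaling, and random designs by conditioning. Condition (C2) says that the expected loss is finite and that each of its terms is minimized at $\beta^o$. Neither symmetry nor identical distribution is assumed.

### 4.1. Truncation of the scores

Fix $x>0$ and $1\le T\le(ep/s)^2$. Define
$$\sigma^2=1\vee\max_i\mathbb E\,\psi_i^2\mathbf 1\{|\psi_i|\le T\},\qquad \mu=\max_i\mathbb E\,|\psi_i|\mathbf 1\{|\psi_i|>T\},$$
$$\Omega=n\sigma^2+T^2x,\qquad z_0=\frac{13}{n}\sqrt{\Omega(L+x)} .$$
Take $O=\{i:|\psi_i|>T\}$, with $R$ and $R'$ as in Theorem 3.2, and let $Z=\psi^O-\mathbb E\psi^O$.

The next lemma uses Maurey's sampling argument in the localized form of Bellec [3], combined with a self-normalized exponential inequality of the type found in [10].

**Lemma 4.1.** *Under (C1) and (C2), with probability at least $1-2e^{-x}$,*
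$$n^{-1}Z^\top Xb\le z_0\max\{\|b\|_1,\sqrt s\,\|Xb\|_n\}\quad\text{for all }b\in\mathbb R^p .$$

*Proof.* The $Z_i$ are independent and centered, with $|Z_i|\le2T$ and $\mathbb EZ_i^2\le\sigma^2$. Put $V_i=Z_i^2+\mathbb EZ_i^2\le8T^2$. Since $e^y\le1+2y$ on $[0,1]$, Chernoff's bound applied to $\sum_iZ_i^2/(4T^2)$ shows that, with probability at least $1-e^{-x}$,
$$\sum_iV_i\le3n\sigma^2+4T^2x\le4\Omega. \tag{4.1}$$

The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$, because the derivative of $\log(1+y+y^2/2)-y+y^2/2$ has the sign of $y$. It implies that, for every fixed $h\in\mathbb R^n$,
$$\mathbb E\exp\Big(\sum_ih_iZ_i-\tfrac12\sum_ih_i^2V_i\Big)\le1 .$$

Let $k=\lceil s/T^2\rceil\le p$. Let $\mathcal B$ be the set of averages of $k$ vectors, each of which is zero or a signed coordinate vector. Then
$$\log|\mathcal B|\le\log\binom{2p+k}{k}\le k\log(3epT^2/s)\le7kL .$$
Put $\eta=k\sqrt{(L+x)/\Omega}$. By a union bound, with probability at least $1-e^{-x}$,
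$$Z^\top Xb'\le\frac\eta2\sum_iV_i(X_i^\top b')^2+\frac{7k(L+x)}\eta\quad\text{for all }b'\in\mathcal B. \tag{4.2}$$

Suppose that (4.1) and (4.2) hold. By homogeneity, it suffices to treat $b$ with $\|b\|_1\le1$ and $\|Xb\|_n^2\le1/s$. Let $\zeta$ equal $\mathrm{sgn}(b_j)$ times the $j$th coordinate vector with probability $|b_j|$, and zero with the remaining probability. Let $b'$ be the average of $k$ independent copies of $\zeta$, and write $\mathbb E'$ for expectation over these copies. Then $\mathbb E'b'=b$ and
$$\mathbb E'(X_i^\top b')^2\le\frac{k-1}k(X_i^\top b)^2+\frac1k .$$
Since $k-1\le s/T^2$ and $n\le\Omega$,
$$\sum_iV_i\,\mathbb E'(X_i^\top b')^2\le\frac{8n+4\Omega}k\le\frac{12\Omega}k .$$
Taking $\mathbb E'$ in (4.2) gives $Z^\top Xb\le(6+7)\sqrt{\Omega(L+x)}=nz_0$. □

**Theorem 4.1.** *Under (C1) and (C2), the following statements hold together with probability at least $1-2e^{-x}$.*

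*(a) For all $\lambda\ge2z_0/\kappa$,*
$$\|X\Delta\|_n^2+\kappa\lambda\|\Delta\|_1\le\frac{18s\lambda^2}{\phi^2}+2\mu^2+2R,\qquad D^s\le\frac{36s\lambda^2}{\phi^2}+4\mu^2+4R' .$$

*(b) For all $\lambda\ge2(z_0+\mu+R)/\kappa$, these inequalities hold without the terms in $\mu$, $R$ and $R'$.*

*Proof.* Work on the event of Lemma 4.1. Since $\mathbb E\psi_i=0$, we have $|\mathbb E\psi_i^O|\le\mu$. Hence (3.3) holds with $z=z_0$ and $\theta=\sqrt s\,z_0+\mu$. For $\lambda\ge2z_0/\kappa$, we have $2(\kappa\lambda-z)\ge\kappa\lambda$. Because $\phi\le1$, we also have $A\le3\sqrt s\,\lambda/\phi+\mu$. Theorem 3.2 gives (a).

For (b), note that $n^{-1}\|\psi-Z\|_1\le\mu+R$ and $\|Xb\|_\infty\le\|b\|_1$. Thus (3.3) holds with the empty set in place of $O$, with $z=z_0+\mu+R$ and $\theta=\sqrt s\,z_0$. Apply Theorem 3.2 again. □

### 4.2. Rates under moment conditions

Parts (a) and (b) of Theorem 4.1 produce the two terms of (1.2).

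**Theorem 4.2.** *Assume (C1), (C2) and $sL\le n\le p$. Let $\nu\in[1,2]$, and suppose that $\mathbb E|\psi_i|^\nu\le M$ for all $i$. If $1<\nu<2$, it suffices to assume $\mathbb P(|\psi_i|>y)\le My^{-\nu}$ for all $i$ and $y>0$. Define $\rho$ by (1.2).*

*For every $\delta\in(0,1)$, there is a constant $C_0\ge1$, depending only on $\nu,M,\delta,\xi$, such that with probability at least $1-\delta$,*
$$\|X\Delta\|_n^2+\kappa\lambda\|\Delta\|_1\le\frac{19s\lambda^2}{\phi^2}\qquad\text{for all }\lambda\ge C_0\sqrt{\rho/s}. \tag{4.3}$$
*On the same event and for the same $\lambda$, we have $D^s\le37s\lambda^2/\phi^2$ if $\nu=2$ or $s\le(n/L)^{1-1/\nu}$. For $1<\nu<2$ and larger $s$, this bound holds with an additional factor $\log(e/r)$.*

*Proof.* Let $C$ denote constants that depend only on $\nu,M,\delta$. Choose
$$T=\min\{r^{-1},(n/L)^{1/\nu}\}\quad\text{if }\nu<2,\qquad T=\min\{r^{-2},(n/L)^{1/2}\}\quad\text{if }\nu=2 .$$
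This choice is admissible because $1\le r^{-1}\le p/s$ and $n\ge L$. In all cases, $\rho=rT^{2-\nu}\le1$.

Either moment assumption gives $\sigma^2\le CT^{2-\nu}$ and $\mathbb ER\le\mu\le CT^{1-\nu}$. If $\nu>1$, we use $|u_i|\le\log(1+|\psi_i|)$ and sum over the ranges $2^jT<|\psi_i|\le2^{j+1}T$, $j\ge0$, to obtain
$$\mathbb ER'\le CT^{1-\nu}\log(1+T).$$

Take $x=\log(4/\delta)$. Since $T^\nu\le n$, we have $\Omega\le CnT^{2-\nu}$, and so $z_0\le C\sqrt{\rho/s}$. By Markov's inequality, with probability at least $1-\delta$, the conclusions of Theorem 4.1 hold, $R\le CT^{1-\nu}$, and, if $\nu>1$, $R'\le CT^{1-\nu}\log(1+T)$.

Suppose first that $T=(n/L)^{1/\nu}$. This includes every case with $s\le(n/L)^{1-1/\nu}$. Then $T^{1-\nu}=\sqrt{\rho/s}$, and part (b) proves all the claims for large $C_0$.

Otherwise $T^{1-\nu}\le\rho$, so $\mu^2+R\le C\rho$. If $1<\nu<2$, then $R'\le C\rho\log(e/r)$. If $\nu=2$, then $R'\le CT^{-1/2}=C\rho$, because $\log(1+T)\le\sqrt T$. Since $\rho\le s\lambda^2/(C_0^2\phi^2)$, part (a) proves the claims for large $C_0$. □

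**Corollary 4.1.** *Let the errors be independent copies of a fixed law satisfying (C2). Suppose that (C1) holds with $\phi$ bounded away from zero, $p\ge n$, and $r\to0$. Then $\|X\Delta\|_n\to0$ in probability for a deterministic sequence of tuning parameters.*

*Proof.* Take $T=1/r$. Dominated convergence gives $r\sigma^2\to0$ and $\mathbb ER=\mu\to0$. Moreover, $L\ge\log(e/r)\to\infty$ and
$$sz_0^2\le169(1+x)\left\{r\sigma^2+x/(sL)\right\}.$$
Let $x\to\infty$ slowly enough that the right side tends to zero, and apply Theorem 4.1(a) with $\lambda=2z_0/\kappa$. □

**Remark 3.** Let $u_i$ have the Laplace density $(\nu/2)e^{-\nu|u|}$ with $1<\nu<2$. Then
$$(1+y)^{-\nu}\le\mathbb P(|\psi_i|\ge y)\le y^{-\nu}. \tag{4.4}$$
If some column of $X$ has entries $\pm1$, Lévy's inequality shows that $z^*\ge n^{1/\nu-1}$ with probability bounded away from zero. A bound of order $s\lambda^2$ that relies on $\{z^*\le\kappa\lambda\}$ having probability near one is therefore of order at least $sn^{2/\nu-2}$. For $\nu=4/3$, $s\asymp n^{3/4}$ and $p=n^2$, this is $n^{1/4}$, which diverges. For $\phi$ bounded away from zero, Theorem 4.2 gives $n^{-1/12}(\log n)^{1/3}$.

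### 4.3. Choice of tuning parameter

Since (4.3) holds simultaneously in $\lambda$, Lepskii's method [15] applies; see [9] for its use with the lasso. Let $G\ge\sqrt{19s}/\phi$ be given, and consider the grid $\{2^jn^{-1/2}:j\ge0\}$. Let $\hat\lambda$ be the smallest grid point $\lambda$ such that
$$\|X(\hat\beta_\lambda-\hat\beta_{\lambda'})\|_n\le2G\lambda'\quad\text{for all grid points }\lambda'\ge\lambda .$$
Only finitely many fits are needed, because $\hat\beta_\lambda=0$ for large $\lambda$. The rule uses neither $\nu$ nor $M$.

**Corollary 4.2.** *Under the assumptions of Theorem 4.2, with probability at least $1-\delta$,*
$$\|X(\hat\beta_{\hat\lambda}-\beta^o)\|_n^2\le36\,C_0^2G^2\rho/s .$$

*Proof.* Let $\lambda_1$ be the first grid point that is at least $C_0\sqrt{\rho/s}$. Since $\rho/s\ge1/n$, we have $\lambda_1\le2C_0\sqrt{\rho/s}$. On the event (4.3), the triangle inequality shows that $\lambda_1$ passes the test, so $\hat\lambda\le\lambda_1$. The prediction norm of the error at $\hat\lambda$ is then at most $2G\lambda_1+G\lambda_1$. □

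## 5. Lower bound

We now show that both terms of (1.2) are necessary. A large $\lambda$ biases the active coefficients, while a small $\lambda$ lets the inactive columns fit the large errors. Bellec [2] used this division for penalized least squares. Here the loss is not quadratic and the scores may have infinite variance, so we work with the KKT conditions on groups of identical rows.

We need a theorem of Litvak, Pajor, Rudelson and Tomczak-Jaegermann [16]; see also [11, Theorem 1.2]. There are absolute constants $c_1>0$ and $C_1$ such that, whenever $P\ge C_1m$, some matrix $\mathsf B\in\{-1,1\}^{m\times P}$ satisfies
$$c_1\left\{y\in\mathbb R^m:\|y\|_\infty\le1,\ \|y\|_2^2\le\log(eP/m)\right\}\subseteq\{\mathsf Bb:\|b\|_1\le1\}. \tag{5.1}$$

**Theorem 5.1.** *Let $M\ge1$ and $a\in(0,1]$. There are constants $r_0,c>0$, depending only on $M$ and $a$, with the following property. Suppose that $p\ge n$, $r\le r_0$, and $s$ is a power of 4. Then there exist a design with entries in $\{0,\pm1\}$ and a vector $\beta^o$ with $s$ nonzero coordinates such that $\phi\ge1/2$ for every $\xi$, and the following holds.*

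*Let $\nu\in[1,2]$ and $T=\min\{r^{-1},(n/L)^{1/\nu}\}$. If the $u_i$ are independent, identically distributed and symmetric, with*
$$\mathbb E|\psi_1|\le M,\qquad \mathbb P(|\psi_1|\ge T)\ge aT^{-\nu}, \tag{5.2}$$
*then*
$$\mathbb P\left\{\inf_{\lambda\ge0}\|X(\hat\beta_\lambda-\beta^o)\|_n^2\ge c\rho\right\}\ge\frac13 .$$

*Proof.* Since $L\ge\log(e/r)$, we may make $L$ as large as needed by decreasing $r_0$.

*Step 1: the design.* A cell is a group of observations with identical rows. The design has two blocks, which use disjoint rows and columns. All other entries are zero.

The first block has $s$ cells of size $N'=\lfloor n/(2s)\rfloor\ge n/(4s)$ and uses the columns $S=\{1,\dots,s\}$. Its cells carry the rows of the $s\times s$ Kronecker power $\mathsf H$ of $\mathbf 1\mathbf 1^\top-2I_4$, with $\mathsf H=1$ if $s=1$. This matrix is symmetric, has entries $\pm1$, and satisfies $\mathsf H^2=sI$ and $\mathsf H\mathbf 1=\sqrt s\,\mathbf 1$. Let $\beta^o$ be the indicator of $S$. For every $b$,
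$$\|Xb\|_n^2\ge\frac{N's}n\|b_S\|_2^2\ge\frac14\|b_S\|_2^2, \tag{5.3}$$
so $\phi\ge1/2$.

The second block has $m=\lceil sL\rceil$ cells of size $N=\lfloor n/(2m)\rfloor$ and uses the other $P=p-s$ columns. For small $r_0$,
$$\frac1{8r}\le N\le\frac1{2r},\qquad mN\ge\frac n4,\qquad \frac Pm\ge\frac p{4sL}\ge C_1,\qquad \log\frac{eP}m\ge L-\log(4L)\ge\frac L2 .$$
Its cells carry the rows of the matrix $\mathsf B$ in (5.1). Let $g\in\mathbb R^m$ and $J\subseteq\{1,\dots,m\}$. Apply (5.1) to the vector of signs of $g$ on $J$, divided by $\max\{1,\sqrt{2|J|/L}\}$. This gives
$$c_1\sum_{j\in J}|g_j|\le\max\{1,\sqrt{2|J|/L}\}\,\|\mathsf B^\top g\|_\infty. \tag{5.4}$$

For a cell $j$ in either block, let $\Psi_j$, $W_j$ and $g_j$ be the sums of $\psi_i$, $w_i$ and $\hat\psi_i$ over the cell. Let $t_{(j)}$ be the common value of $t_i$ there. Then
$$g_j=\Psi_j\cosh t_{(j)}-W_j\sinh t_{(j)}. \tag{5.5}$$

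*Step 2: an event that does not involve $\lambda$.* Note that $\mathbb Ew_i\le M+2$. Call a cell of the first block good if $\Psi_j\le0$ and $W_j\le10(M+2)N'$. By Markov's inequality and symmetry, this has probability at least $0.45$. The proportion of good cells lies in $[0,1]$, so it is at least $0.1$ with probability at least $0.35/0.9$.

Call a cell of the second block good if it contains an index $i$ with
$$|\psi_i|\ge T,\qquad \psi_i\sum_{l\ne i}\psi_l\ge0,\qquad \sum_{l\ne i}w_l\le4(M+2)N,$$
where the sums run over the cell. In such a cell, using $T\le1/r$ and $2\le1/r$,
$$|\Psi_j|\ge T,\qquad \frac{|\Psi_j|}{W_j}\ge\frac T{T+2+4(M+2)N}\ge\frac{Tr}{2M+6}. \tag{5.6}$$

Let $\pi=\mathbb P(|\psi_1|\ge T)$ and $N_0=\min\{N,\lceil1/(4\pi)\rceil\}$. For each of the first $N_0$ indices $i$ of a cell, consider the event that $i$ meets the three requirements and no earlier index $l$ has $|\psi_l|\ge T$. These events are disjoint. An earlier exceedance has probability at most $1/4$, and so does failure of the third requirement. Both are independent of $\psi_i$, whose sign is symmetric. Each event therefore has probability at least $\pi/4$, and a cell is good with probability at least $\min\{N\pi,1/4\}/4$.

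Put $k=nT^{-\nu}=\max\{nr^\nu,L\}$. Then
$$L\le k\le m,\qquad \rho=\frac{rkT^2}n,\qquad n\sqrt{\rho/s}=T\sqrt{kL}.$$
The number of good cells in the second block is binomial, with mean at least $\min\{mN\pi,m/4\}/4\ge ak/16$. By Chebyshev's inequality, it is at least $ak/32$ with probability at least $1-64/(aL)\ge0.9$.

The two blocks are independent. Hence, with probability at least $0.35$, the first has at least $s/10$ good cells and the second has at least $ak/32$. We work on this event and put $\gamma=c_1a/128$.

*Step 3: the case $\lambda\le\gamma\sqrt{\rho/s}$.* In the second block, (2.1) gives $\|\mathsf B^\top g\|_\infty\le\gamma T\sqrt{kL}$. Let $J$ be the set of its good cells with $|g_j|>T/2$. By (5.4) and $L\le k$,
$$|J|\le\max\left\{\frac{2\gamma k}{c_1},\frac{8\gamma^2k}{c_1^2}\right\}\le\frac{ak}{64}.$$
At least $ak/64$ good cells therefore have $|g_j|\le|\Psi_j|/2$. In each of them, (5.5) gives $W_j|\sinh t_{(j)}|\ge\frac12|\Psi_j|\cosh t_{(j)}$. By (5.6),
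$$|t_{(j)}|\ge|\tanh t_{(j)}|\ge\frac{Tr}{4M+12}.$$
Consequently,
$$\|X\Delta\|_n^2\ge\frac Nn\cdot\frac{ak}{64}\cdot\frac{T^2r^2}{(4M+12)^2}\ge\frac{a\rho}{512(4M+12)^2}.$$

*Step 4: the case $\lambda>\gamma\sqrt{\rho/s}$.* If $\hat\beta_j\le0$ for some $j\in S$, then (5.3) gives $\|X\Delta\|_n^2\ge1/4\ge\rho/4$.

Otherwise (2.1) gives $\mathsf Hg=n\lambda\mathbf 1$ in the first block, so every cell there has $g_j=n\lambda/\sqrt s$. In a good cell, $\Psi_j\le0$, and (5.5) yields
$$|\sinh t_{(j)}|\ge\frac{n\lambda}{\sqrt s\,W_j}\ge\frac{\sqrt s\,\lambda}{5(M+2)}\ge c_2\sqrt\rho,\qquad c_2=\frac\gamma{5(M+2)}.$$
Since $\rho\le1$ and $\operatorname{arsinh}$ is concave on $[0,\infty)$, we get $|t_{(j)}|\ge\sqrt\rho\,\operatorname{arsinh}c_2$. The good cells of this block contain at least $n/40$ observations, so $\|X\Delta\|_n^2\ge\rho\,(\operatorname{arsinh}c_2)^2/40$.

Steps 3 and 4 cover every $\lambda\ge0$ on the same event. □

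**Remark 4.** Let $\psi_1$ equal $T$ and $-T$ with probability $T^{-\nu}/2$ each, and zero otherwise. This law has $\mathbb E|\psi_1|^\nu=1$ and satisfies (5.2) with $M=a=1$. Theorems 4.2 and 5.1 therefore identify $\rho$ as the worst-case rate over bounded designs with $\phi\ge1/2$ and errors with $\mathbb E|\psi_i|^\nu\le1$, for $p\ge n$ and small $r$. The restriction on $s$ is harmless: rounding $s$ down to a power of 4 does not increase $r$ and reduces $\rho$ by at most a factor 4.

For $1<\nu<2$, the error law need not vary with $n$. By (4.4), the Laplace law of Remark 3 satisfies the hypotheses of both theorems, so its worst-case rate over these designs is also $\rho$. For $\nu=1$, we have $\rho=1$, so the consistency in Corollary 4.1 is not uniform over laws with a bounded first moment.

## 6. Conclusions

Under a compatibility condition, oracle inequalities for the lasso penalized LPRE estimator require neither an upper bound on the tuning parameter nor domination of the full gradient. The exponential growth of the loss limits the effect of a large score on the prediction error to a linear term. For bounded fixed designs with compatibility factor bounded away from zero, $p\ge n$ and small $sL/n$, this yields the exact worst-case prediction rate (1.2) for every moment order between one and two.

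Several questions remain. The lower bound concerns this estimator and does not exclude faster procedures when $\nu<2$. Since $D^s\ge2\|X\Delta\|_n^2$, it also applies to the SB divergence, but for $1<\nu<2$ and $s>(n/L)^{1-1/\nu}$ our two bounds for that loss differ by a factor $\log(e/r)$. It would also be useful to determine the sharp rate for unbounded covariates, and to find a tuning rule that needs no bound on $s/\phi^2$.
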